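# On the Growth of the Maximum Sum-Rates of Input-Constrained WOM Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—A binary write-once memory stores $\log(t+1)$ bits per cell in $t$ writes. We ask what replaces this law when every stored word must satisfy a constraint. For constraints presented by finite labelled graphs, the maximum sum-rate can be $\alpha\log t+O(1)$ for any polynomial-time computable $\alpha\in[0,1]$, and it is undecidable whether $\alpha=1/2$. For constraints given by finitely many forbidden words, it is always $(1-p_1)\log t-p_2\log\log t-p_3\log\log\log t-\cdots+O(1)$, with finitely many computable rationals $p_i\ge0$ of sum at most 1. Every such vector with $p_1>0$ occurs. When 101 is forbidden, the maximum sum-rate is $\log(2t/\ln t)+o(1)$.

## I. INTRODUCTION

A binary write-once memory (WOM) has cells that start at 0 and can only be raised to 1 [1]. A $t$-write WOM code on $n$ cells stores $t$ successive messages, taken from sets of sizes $M_1,\dots,M_t$. The encoder and the decoder know the current contents and the index of the write, and no errors are allowed. The sum-rate is $\frac1n\sum_s\log M_s$, with logarithms to base 2. Its supremum is $\log(t+1)$; see Fu and Vinck [2].

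An *input constraint* is given by a finite directed graph $G$ with edges labelled 0 or 1. The allowed words are the labels of paths, and every write must leave an allowed word. We always assume that arbitrarily long allowed words exist. The constraint has *finite type* if it is defined by finitely many forbidden words. For example, 101 is forbidden in order to reduce inter-cell interference (ICI). Let $R(t)$ be the limit superior, as $n\to\infty$, of the best sum-rate under the constraint.

Qin, Yaakobi and Siegel [3] expressed $R(t)$ for the ICI constraint as the capacity of a two-dimensional constrained system. Manada, Ota and Morita [4] developed this connection and gave a matrix form. These results compute $R(t)$ for one $t$ at a time, using a matrix that grows with $t$.

We ask which growth laws $R(t)$ can have. To our knowledge, this question has not been studied.

## II. OUR CONTRIBUTIONS

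Throughout, cells are binary, and implied constants may depend on the constraint but not on $t$. A real number is *polynomial-time computable* if it can be approximated within $2^{-k}$ in time polynomial in $k$. Examples are $1/\sqrt2$, $\ln2$ and $1/\pi$.

**Theorem II.1.** *For every polynomial-time computable $\alpha\in[0,1]$ there is an input constraint with*
$$R(t)=\alpha\log t+O(1).$$
*No algorithm decides from $G$ whether $R(t)/\log t\to1/2$, even under the promise that the limit exists.*

Neither phenomenon occurs for finite type. Put $L_1=\log t$ and $L_{i+1}=\log L_i$.

**Theorem II.2.** *For every constraint of finite type there are rationals $p_1,\dots,p_k\ge0$ with $\sum_ip_i\le1$ such that*
$$R(t)=\log t-\sum_{i=1}^kp_iL_i+O(1).\tag{1}$$
*They can be computed from the forbidden words.*

**Theorem II.3.** *If $p_1,\dots,p_k\ge0$ are rational, $\sum_ip_i\le1$ and $p_1>0$, then (1) holds for some constraint of finite type.*

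A term $\log\log t$ already appears in the case treated in [3], [4].

**Proposition II.4.** *If 101 is the only forbidden word, then $R(t)=-\log(2\sinh\theta)$, where $\theta>0$ solves $e^{(4t+3)\theta}=\coth(\theta/2)$. Hence $R(t)=\log(2t/\ln t)+o(1)$.*

For Theorem II.1, we store stacks along the sequence of writes. The constraint allows faulty stack operations, but makes each of them cost information. The closest precedents are the hierarchical encodings of real numbers in two-dimensional entropies [5] and energy densities [6], [7]. Faulty machines also arise from orderings of time stamps in [8].

Theorem II.2 uses Stanley's transfer map [9], an entropy estimate in the spirit of Kahn and Kim [10], and Simon's factorization theorem [11]. Simon's theorem was used earlier to find rational growth exponents of max-plus automata [12] and to classify bandwidths of timed automata [13]. Proposition II.4 amounts to counting words without valleys, whose generating function is due to Heubach and Mansour [14]. We give a direct derivation.

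## III. PRELIMINARIES

We write $f\asymp g$ when $f$ and $g$ agree up to constant factors.

A *history* is a coordinatewise chain $x^1\le\dots\le x^t$ of allowed words. We identify it with $\tau=\sum_sx^s$. Cell $i$ makes a *cut* in the list of writes: the first $t-\tau_i$ writes have 0 there, and the others have 1.

We may take $G$ deterministic. Let $G_t$ have the $t$-tuples of vertices of $G$ as vertices, with an outgoing edge for each cut that the tuple can read. The number of histories grows at the rate of the spectral radius $\rho(G_t)$.

We use the following consequence of the Perron–Frobenius theorem. In a graph of spectral radius $\rho\ge1$, each vertex has at most $\rho^n$ closed walks of length $n$. Some vertex has $\rho^{n-o(n)}$ of them for infinitely many $n$.

The next lemma is essentially in [2], [3].

**Lemma III.1.** $R(t)=\log\rho(G_t)$.

*Proof.* Different message sequences give different histories, which proves the upper bound.

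Conversely, let $\mathcal H\neq\emptyset$ be the set of histories given by closed walks of length $n$ at one vertex. A uniform element $(X^1,\dots,X^t)$ of $\mathcal H$ is a Markov chain. Put $X^0=0$. Use $N$ blocks of $n$ cells, with $N$ divisible by $|\mathcal H|$. At write $s$, permit the words whose blocks have the law of $X^s$ as their empirical distribution. These words are allowed.

Each permitted word for write $s-1$ lies below at least $D_s=2^{NH(X^s|X^{s-1})-o(N)}$ permitted words for write $s$. Assign one of $M_s=\max(1,\lfloor D_s/(2nN)\rfloor)$ messages at random to each of the latter. The probability that some earlier word cannot reach some message is at most $4^{nN}e^{-2nN}<1$. The resulting sum-rate tends to $\frac1n\log|\mathcal H|$. ∎

Our constructions divide words into *frames* of $P=a^2$ cells, numbered from 0. Cells $0,\dots,a-1$ of a frame must be 1. Cells $a,2a,\dots,(a-1)a$ and $P-1$ must be 0. These $2a$ *synchronization cells* form a difference system of sets [15].

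**Lemma III.2.** *If $x\le x'$ are factors of framed words and have length at least $P$, then their frames are aligned.*

*Proof.* Every nonzero residue modulo $P$ is a forced-0 position minus a forced-1 position. Misalignment would therefore give a cell that is 1 in $x$ and 0 in $x'$. ∎

A *one-hot field* is a group of cells that must contain exactly one 1. Its contents are the same in all writes. A *free* cell is unconstrained, and a *zero* cell must be 0.

## IV. CONSTRAINTS PRESENTED BY GRAPHS

We prove Theorem II.1. The cases $\alpha=0,1$ are trivial, so let $0<\alpha<1$.

### A. Stacks

Each vertex of $G$ records one *colour* for each of finitely many stacks. There are two colours for each stack symbol, and one blank. At a vertex of $G_t$, the colours of a stack form a word of length $t$.

Call this word *normal* if its blanks form a suffix. The maximal runs of equal colours in the nonblank prefix then represent the symbols in the stack, with the last run on top. For a nonblank colour $b$, we use three kinds of cells.

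| Cell | Reading 0 | Reading 1 |
|---|---|---|
| write $b$ | always allowed; a blank becomes $b$ | allowed only for blank |
| erase $b$ | allowed only for nonblank | allowed only for $b$ or blank; $b$ becomes blank |
| test $b$ | allowed only for nonblank | allowed only for $b$ or blank |

No other colours change. After a write or erase cell, the word is always normal.

Suppose that the nonblank prefix of a normal word ends in exactly $k\ge0$ copies of $b$. Then "write $b$" appends any number of copies of $b$ that fit, and "erase $b$" deletes between 0 and $k$ copies. The cell "test $b$" admits exactly $k+1$ cuts. We say that it *succeeds* if $k\ge1$.

Let $K$ be an absolute constant, fixed below. For colours $b\ne c$, define four *instructions* of $2K+2$ cells each.

- *Push:* $K$ tests of $b$, write $c$, $K$ tests of $c$, and a zero cell.
- *Pop:* $K$ tests of $b$, erase $b$, $K$ tests of $c$, and a free cell.
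- *Reset:* make the colour blank, then write $c$, followed by $K$ tests of $c$, $K$ free cells and a zero cell.
- *Idle:* $2K+1$ free cells and a zero cell.

An execution is *sound* if all its tests succeed. It then performs exactly the named stack operation. In particular, the cut of the erase cell in a sound pop is determined.

From a given normal word, an instruction thus has at most $(t+1)^{2K+1}$ sound executions. It has at most $(t+1)^{K+2}$ unsound ones, since one group of tests then has forced cuts. Even an unsound push or pop adds or removes at most one symbol.

### B. The program

Take a large square $P$ and an integer $F$ with $\xi:=P\alpha-F\in[0,2]$. For $j\ge0$, compute an integer $a_j$ with $|a_j-3^{j+2}\xi|\le1$. Put $a_{-1}=0$ and $d_j=a_j-3a_{j-1}$. Then $|d_j|\le20$, each $d_j$ is computable in time $(j+\log P)^{O(1)}$, and
$$\sum_{j\ge0}3^{-j-1}d_j=3\xi.\tag{2}$$

We use a deterministic *work machine* with its own stacks, running $C$ instructions per frame. After $m$ frames, its finite control holds an integer $d(m)\in[-20,20]$, with $d(2^j)=d_j$.

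To achieve this, it computes $d_j$ during the frames $2^{j-1}<m\le2^j$. Two stacks serve as a doubling clock: one loses a symbol per frame, the other gains two, and they swap roles when the first is exhausted. It suffices to take $C$ and the number of states to be $(\log P)^{O(1)}$.

There are also four *data stacks*, with symbols $1$ and $\#$. A finite-state program repeatedly chooses a data stack $i$ and one of three operations.

- *Open* (one frame): push $\#$ on the other three data stacks.
- *Leaf* (one frame): push 1 on stack $i$, whose top must be $\#$.
- *Merge* ($m+1$ frames, for any $m\ge1$): the top of stack $i$ must initially be $\#$. Reset the work stacks and restart the work machine. In each of the first $m$ frames, pop a 1 from each other data stack, push two 1s on stack $i$, and advance the work machine. In the last frame, pop $\#$ from each other data stack.

The program guesses the colours in its instructions, subject to these requirements. The guesses are correct in sound executions. The last frame of Merge has a *bonus*, equal to the integer held by the work machine. All other frames have bonus 0.

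Pad all frames with idle instructions to the same number $C'$ of instructions. Precede each instruction by a one-hot field naming the program transition that issues it. These cells and the synchronization cells number $o(P)$. Among the remaining cells, placed after the instructions, make
$$F+\text{bonus}-(2K+1)C'$$
free and the others zero. This is possible for large $P$, because $0<\alpha<1$.

We have defined a finite deterministic graph $G$. By Lemma III.2 and the one-hot fields, all writes follow the same run of the program. Call a frame sound if all its instructions are sound. Given its transitions and normal stacks, a frame has at most $(t+1)^{F+\text{bonus}}$ sound executions and $O((t+1)^{F+\text{bonus}-K+1})$ unsound ones.

### C. A potential

The *payoff* of a frame is its bonus minus $\xi$. Define
$$\psi(m)=(m+1)\xi-\sum_{j\ge0}3^{-j-1}d(2^jm).$$
The potential $\Phi$ of the data stacks is the sum of $\psi(m)$ over all maximal blocks $1^m$, minus $\xi/3$ for each $\#$.

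**Lemma IV.1.** *An operation with only sound frames has total payoff $\Delta\Phi$. An operation with $e\ge1$ unsound frames has total payoff at most $\Delta\Phi+K_0e$, where $K_0$ is an absolute integer constant.*

*Proof.* For Open, both sides are $-\xi$. For Leaf, (2) gives $\psi(1)=-\xi$. For Merge,
$$\Delta\Phi=\psi(2m)-3\psi(m)+\xi=d(m)-(m+1)\xi.$$

For the second claim, $\psi(m)-m\xi$ is bounded by an absolute constant. A frame has at most five instructions on data stacks, so its payoff and its change of $\Phi$ are bounded.

A stretch of $k$ sound nonfinal frames of Merge changes only the top block of each data stack, and lowers the number of 1s by $k$. Its payoff is $-k\xi$, and it changes $\Phi$ by $-k\xi+O(1)$. An operation consists of at most $e+1$ such stretches and at most $e+1$ other frames. ∎

The constant $K_0$ does not depend on $K$ or $P$. We set $K=K_0+1$.

*Proof of Theorem II.1.* **Upper bound.** Consider a closed walk of $n$ frames in $G_t$, of which $e$ are unsound. Every stack that it uses is normal throughout, and we ignore the others.

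The total bonus is at most $n\xi+K_0e$. This follows from Lemma IV.1, unless the walk stays inside one Merge, in which case the bonus is zero. There are $2^{O(n)}$ choices of the program run and the set of unsound frames. Each gives at most $2^{O(n)}(t+1)^{n(F+\xi)}$ walks at a given vertex. Hence $R(t)\le\alpha\log t+O(1)$.

**Lower bound.** Let Build$(0,i)$ be Leaf on stack $i$. For $j\ge1$, let Build$(j,i)$ consist of Open for $i$, then Build$(j-1,i')$ for the three stacks $i'\ne i$, then Merge for $i$. The operations that Build$(j,i)$ performs directly, and the runs they create, have *level* $j$. If stack $i$ has top $\#$, a sound execution adds $1^{2^j}$ to it and restores the other data stacks.

Put $J=\lfloor\frac14\log t\rfloor$ and $w_j=\lfloor\delta4^{-j}t\rfloor$. Start each data stack with one run of $\#$, of length $w_J$ and level $J$. Execute Build$(J,1)$ soundly, giving each new run of level $j$ any length in $[w_j,2w_j)$. Only $O(2^j)$ runs of level $j$ exist at once, so they fit if $\delta$ is a small enough constant.

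An operation of level $j$ tests only runs of level at most $j+2$. This is trivial for $j\ge J-2$. Otherwise, the Open operations of the two enclosing calls have between them covered all four data stacks. Each frame of level $j$ therefore has at least $w_{j+2}^{F+\text{bonus}}$ executions.

There are $O(3^{J-j}2^j)$ frames of level $j$, and $n\asymp3^J$ frames in all. By Lemma IV.1, the total bonus is $n\xi+O(2^J)$. Since $2^J\log t=O(n)$, the logarithm of the number of executions is at least
$$n(F+\xi)\log t-O(2^J\log t)-O\Big(\sum_j(j+1)3^{J-j}2^j\Big)=nP\alpha\log t-O(n).$$

Finish with one unsound Merge of $2^J+1$ frames that erases the 1s from stack 1. All its other write and erase cells on data stacks change nothing. Fix one execution of its work instructions, and use the resulting work stacks as the initial ones too. The walks are now closed, so $R(t)\ge\alpha\log t-O(1)$.

**Undecidability.** Given a Turing machine, put $\alpha=\frac12+2^{-T-2}$ if it halts at time $T$, and $\alpha=\frac12$ if it never halts. Simulating $k$ steps approximates $\alpha$ within $2^{-k}$, with a known polynomial time bound. Also $\alpha\in[\frac12,\frac34]$. Thus $G$ can be constructed effectively, and $\alpha=\frac12$ exactly when the machine does not halt. ∎

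## V. CONSTRAINTS OF FINITE TYPE

We prove Theorem II.2. For some $r\ge2$ and $\mathcal W\subseteq\{0,1\}^r$, a word of length at least $r$ is allowed exactly when all its windows of length $r$ lie in $\mathcal W$.

Histories are then walks in a graph on $\{0,\dots,t\}^{r-1}$, of spectral radius $2^{R(t)}$. Its closed walks of length $n\ge r$ at $u$ are the words $\tau\in\{0,\dots,t\}^n$ that start with $u$ and whose cyclic windows are all histories.

### A. Weighted words

Let $\Sigma$ be the alphabet of nonempty chains $\mathcal K\subseteq\mathcal W$, each with a flag *active* or *inactive*. A word $w=\mathcal K_1\cdots\mathcal K_n$ with $n\ge r$ defines a preorder $\preceq$ on $\{1,\dots,n,\bot,\top\}$. It is generated by $\bot\preceq i\preceq\top$ and the following relations, where $0\le a,b<r$ and positions are read modulo $n$:

- $i+a\preceq i+b$ if $x_a\le x_b$ for all $x\in\mathcal K_i$;
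- $i+a\preceq\bot$ if $x_a=0$ for all $x\in\mathcal K_i$;
- $\top\preceq i+a$ if $x_a=1$ for all $x\in\mathcal K_i$.

A chain of binary words is exactly the solution set of the relations of this kind that it satisfies. So a map $\tau$ into $\{0,\dots,t\}$, with $\tau_\bot=0$ and $\tau_\top=t$, preserves $\preceq$ exactly when the $i$th cyclic window of every write lies in $\mathcal K_i$, for every $i$.

Let $\mathcal L$ consist of the words in which $\top\not\preceq\bot$ and the active positions lie in distinct equivalence classes, none containing $\bot,\top,1,\dots,r-1$.

A *weighted word* has a weight $\ell_i>0$ at each active position, and weight 0 elsewhere. Its *value* is $\operatorname{val}(w)=\sum_{i\text{ active}}\log\ell_i$. For $w\in\mathcal L$, its *height* $h(w)$ is the largest total weight of a chain of active positions.

**Lemma V.1.**

1. *Every weighted word in $\mathcal L$ satisfies $\operatorname{val}(w)/|w|\le R(t)+\log\max(1,h(w)/t)$.*
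2. *For each $t$, some weighted word in $\mathcal L$ has active weights in $[1,t]$, height at most $t$, and $\operatorname{val}(w)/|w|\ge R(t)-O(1)$.*

*Proof.* 1) By scaling the weights, assume $h(w)\le t$. Give a class $Q$ the weight $b_Q=\lfloor\ell_i\rfloor$ if it contains the active position $i$, and 0 otherwise. Let $s_Q$ be the largest weight of a chain strictly below $Q$.

Choose integers $\tau_Q\in[s_Q,s_Q+b_Q]$ independently, except that $\tau_\top=t$. All these maps preserve the order and agree on $1,\dots,r-1$. They give at least $\prod_{i\text{ active}}\ell_i$ closed walks at one vertex.

2) Choose $n\ge r$ and a vertex with at least $2^{n(R(t)-1)}$ closed walks of length $n$. For each walk, let $\mathcal K_i$ be the set of contents of its $i$th window over all writes. At least $2^{n(R(t)-O(1))}$ walks share the same sequence $(\mathcal K_i)$. Let $\tau$ be uniform among them.

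Let $I$ contain one representative of each class avoiding $\bot,\top,1,\dots,r-1$. For $i\in I$ put
$$\delta_i=\tau_i-\max\big(\{0\}\cup\{\tau_j:j\in I,\ j\prec i\}\big).$$
These nonnegative integers determine $\tau$, and their sum along any chain is at most $t$. The geometric distribution maximizes entropy for a given mean, so
$$H(\tau)\le\sum_{i\in I}\log\big(e(1+\mathbb E\delta_i)\big).$$
Make $i\in I$ active when $\mathbb E\delta_i\ge1$, with weight $\mathbb E\delta_i$. Then $H(\tau)\le\operatorname{val}(w)+n\log(2e)$. ∎

### B. Expressions of bounded size

The pairs consisting of a word in $\mathcal L$ and a chain of active positions are definable in monadic second-order logic, because reachability is. By Büchi's theorem [16], they form an effectively regular language.

We thus obtain a nondeterministic finite automaton for $\mathcal L$ with some transitions *marked*. The sets of positions marked by accepting runs are exactly the chains. Let $\phi(w)$ be the relation "some run on $w$ goes from $p$ to $q$". For $(p,q)\in\phi(w)$, let $h_{pq}(w)$ be the largest marked weight of such a run. The height is the maximum of $h_{pq}$ over initial $p$ and final $q$, and
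$$h_{pq}(uv)=\max_a\big(h_{pa}(u)+h_{aq}(v)\big),\tag{3}$$
where $a$ ranges over the possible middle states.

**Lemma V.2.** *Let $u,v_1,\dots,v_m,u'$ have the same idempotent image $e$ under $\phi$, with $m\ge1$, and let $(p,q)\in e$. Put $S=\{(a,b):(p,a),(a,b),(b,q)\in e\}$ and $S^\circ=\{(a,b)\in S:(b,a)\in e\}$. Then, uniformly in $m$ and the weighted words,*
$$h_{pq}(uv_1\cdots v_mu')\asymp\sum_{(a,b)\in S}\Big(h_{pa}(u)+\max_ih_{ab}(v_i)+h_{bq}(u')\Big)+\sum_{(a,b)\in S^\circ}\sum_ih_{ab}(v_i).$$

*Proof.* By idempotence, a run crosses each $v_i$, and also $v_1\cdots v_m$, by a pair in $S$. A pair used for two different $v_i$ lies in $S^\circ$. This gives the upper bound.

Each of the three terms in the first sum is the weight of a partial run that extends to a run from $p$ to $q$. A pair $(a,b)\in S^\circ$ can be used on all odd-numbered $v_i$, or on all even-numbered ones, returning by $(b,a)$ in between. Hence $\sum_ih_{ab}(v_i)$ is at most twice the left side. ∎

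Simon's theorem [11], applied to $\phi$, gives a computable $D$ such that every nonempty word has a factorization tree of depth at most $D$. The leaves are letters. Each inner node has either two children, or at least three children with the same idempotent image.

An *expression* is a letter, a product $EF$ of expressions, or a product $EF^mE'$ in which $E,F,E'$ have the same idempotent image and $m$ is a new variable. An *instance* assigns positive integers to the exponents and weights to the active leaves. All instances have the same image under $\phi$. There are finitely many expressions of depth at most $D$.

**Lemma V.3.** *For each $t$, some expression of depth at most $D$ has an instance $V\in\mathcal L$ with active weights in $[1,t]$, $h(V)=O(t)$, and $\operatorname{val}(V)/|V|=R(t)+O(1)$.*

*Proof.* Take $w$ from Lemma V.1(2) and a factorization tree of $w$. From the leaves upwards, replace each node $v$ by a random instance $\tilde v$ with the same image. Keep weighted letters, and replace $uv$ by $\tilde u\tilde v$.

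At a node $uv_1\cdots v_mu'$, choose $i$ with probability $\theta_i=|v_i|/|v_1\cdots v_m|$. Round $1/\theta_i$ randomly to an adjacent integer $k$ with mean $1/\theta_i$. Use $\tilde u\,\tilde v_i^{\,k}\,\tilde u'$. These choices are independent of those below the node.

Each position of $w$ has one copy in $\tilde w$ in expectation. Therefore $\mathbb E|\tilde w|=|w|$ and $\mathbb E\operatorname{val}(\tilde w)=\operatorname{val}(w)$. Since $k\le2/\theta_i$, we always have $|\tilde w|\le2^D|w|$. For the random index $i$,
$$\mathbb E\,h_{ab}(\tilde v_i)\le\max_j\mathbb E\,h_{ab}(\tilde v_j),\qquad\mathbb E\big[k\,h_{ab}(\tilde v_i)\big]=\sum_j\mathbb E\,h_{ab}(\tilde v_j).$$
Induction with (3) and Lemma V.2 gives $\mathbb E\,h_{pq}(\tilde v)=O(h_{pq}(v))$ at every node. Thus $\mathbb E\,h(\tilde w)=O(t)$.

For a large constant $c_0$, the variable
$$\operatorname{val}(\tilde w)-|\tilde w|\big(R(t)-c_0+h(\tilde w)/t\big)$$
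now has nonnegative mean. Choose an outcome $V$ at which it is nonnegative. Lemma V.1(1) gives $h(V)/t\le c_0+\log\max(1,h(V)/t)$. So $h(V)=O(t)$, and the estimate of the value follows. ∎

### C. A finite family of systems

Fix an expression of depth at most $D$ whose instances lie in $\mathcal L$. Fix a set $\mathcal J$ of its exponents, and set the others to 1. Add an index 0 enclosing the whole expression, with $m_0=1$. Finally, fix an index $j^*\in\mathcal J\cup\{0\}$ that encloses no other such index.

For $j\in\mathcal J\cup\{0\}$, let $N_j$ be the product of $m_j$ and the exponents enclosing it. Let $Y_j$ be the set of leaves whose innermost enclosing index is $j$. It contains the leftmost leaf under $j$. An instance therefore has length $n=\sum_jN_j|Y_j|\asymp\max_jN_j$.

Our variables are $\lambda$, $c$, $\mu_j=\log m_j$ for $j\in\mathcal J$, and $y_v=\log\ell_v$ for active leaves $v$. Put $y_v=0$ for inactive leaves, and $A_j=\sum_{v\in Y_j}(y_v-c)$. Then
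$$\operatorname{val}-nc=\sum_jN_jA_j.\tag{4}$$
By (3) and Lemma V.2, the height is, up to constant factors, a sum over a computable list of monomials $\ell_v\prod_{j\in J}m_j$ with $J\subseteq\mathcal J$. Consider the conditions
$$\mu_j\ge-O(1),\qquad y_v+\sum_{j\in J}\mu_j\le\lambda+O(1),\qquad\log(1+|A_j|)\le\log(N_{j^*}/N_j)+O(1),$$
over all indices and all listed monomials. Each has the form
$$\log(1+|A(z)|)\le B(z)+O(1),\tag{5}$$
where $A$ and $B$ are rational linear forms, possibly zero, in the vector $z$ of variables.

This defines finitely many *systems*. A *solution* is a real vector $z(t)$, defined for infinitely many $t$, that satisfies all conditions of a system and has $\lambda(z)=L_1+O(1)$. It is *optimal* if $c(z)=R(t)+O(1)$.

**Lemma V.4.**

1. *Every solution has $c(z)\le R(t)+O(1)$.*
2. *Every infinite set of values of $t$ has an infinite subset on which some system has an optimal solution with all $A(z)=O(L_1)$.*
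3. *Each system has a vector $\zeta$ with $\lambda(\zeta)=1$ and $c(\zeta)=0$, such that $A(\zeta)=0$ and $B(\zeta)\ge0$ in every condition. Moreover, $B(\zeta)=1$ whenever neither form is zero.*

*Proof.* 1) Take $m_j=\lceil2^{\mu_j}\rceil\asymp2^{\mu_j}$ and $\ell_v=2^{y_v}$. The height is $O(t)$, and (4) is $O(n)$. Apply Lemma V.1(1).

2) Take the instances from Lemma V.3, with $\lambda=L_1$ and $c=R(t)$. Let $\mathcal J$ be the set of exponents that are at least 2, and let $j^*$ maximize $N_j$. Pass to a subset on which the expression, $\mathcal J$ and $j^*$ are fixed. Clearly $A_j=O(L_1)$, and the first two groups of conditions hold. It remains to show that $N_jA_j=O(n)$.

Let $W_j$ be the sum of $N_iA_i$ over $j$ and the indices it encloses. We know that $W_0=O(n)$. For $j\in\mathcal J$, replacing $m_j$ by $2m_j$ changes (4) by $W_j$. Replacing it by 1 changes (4) by $-(1-1/m_j)W_j$.

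In both cases the height is $O(t)$ and the length is at most $2n$. By Lemma V.1(1), (4) remains at most $O(n)$. Hence $|W_j|=O(n)$. Subtracting the $W_i$ immediately inside $j$ gives $N_jA_j=O(n)$.

3) Set $\lambda=1$, set $\mu_{j^*}=1$ if $j^*\ne0$, and set all other variables to 0. ∎

### D. Solving the systems

Number the conditions of a system as $(A^{(i)},B^{(i)})$ for $1\le i\le s$. Put $\beta_i(z)=\log(1+|A^{(i)}(z)|)$.

**Lemma V.5.** *There is a computable finite set $\mathcal T$ of rational linear maps with the following property. If $z$ is an optimal solution, then for some $T\in\mathcal T$ the vector $T(L_1,\beta(z))$ is an optimal solution on an infinite subset of its domain.*

*Proof.* Let $c_1$ bound the constants in (5) for $z$. For each $t$, let $\Pi$ be the polyhedron of vectors $x$ such that:

- $\lambda(x)=\lambda(z)$ and $B^{(i)}(x)\ge\beta_i(z)-c_1$ for all $i$;
- each coordinate and each form $A^{(i)}$ is nonnegative at $x$ if it is nonnegative at $z$, and is nonpositive at $x$ otherwise.

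This polyhedron contains $z$ and lies in an orthant. It has at most $N$ vertices, for a constant $N\ge2$. Each vertex solves a subsystem of the defining equations. It therefore equals $T(L_1,\beta(z))+O(1)$, with $T$ in a fixed computable finite set.

Write $z$ as a convex combination of vertices plus a recession vector. Some vertex $x$ has coefficient at least $1/N$. Thus $z=\frac1Nx+(1-\frac1N)x'$ with $x'\in\Pi$.

By the sign conditions, $|A^{(i)}(x)|$ and $|A^{(i)}(x')|$ are at most $N|A^{(i)}(z)|$. So $x$ and $x'$ are solutions. Both have $c\le R(t)+O(1)$, and their weighted average is optimal. Hence $x$ is optimal. Pass to a subset on which $T$ is fixed. ∎

*Proof of Theorem II.2.* **Separating the scales.** Start from Lemma V.4(2) and apply Lemma V.5 repeatedly. After $k$ applications we have an optimal solution $z=T(L_1,\beta)$, where each $\beta_i$ is either $L_j+O(1)$ with $2\le j\le k$, or is $O(L_{k+1})$.

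This holds for $k=1$. If it holds for $k$, then each $|A(z)|$ is either $\asymp L_j$ for some $j\le k$, or is $O(L_{k+1})$. Taking logarithms proves it for $k+1$.

Take $k=s+2$. Some $L_{g+1}$ with $1\le g\le s+1$ is missed by all the $\beta_i$. Hence
$$z=v+u,\qquad v=T(L_1,\beta')=\sum_{i=1}^gz_iL_i,\qquad u=O(L_{g+2}),$$
where $\beta'_i\in\{0,L_2,\dots,L_g\}$ and the $z_i$ are fixed rational vectors. Also $\lambda(v)=L_1$ and $\lambda(u)=O(1)$.

**Perturbations.** We determine when $v+u'$ is a solution, for $u'=O(L_{g+2})$ with $\lambda(u')=O(1)$. For a condition $(A,B)$, put $\gamma=L_{j+1}$ if $|A(v)|\asymp L_j$, and $\gamma=0$ if $A(v)$ vanishes identically. Then $B(v)-\gamma$ is a linear combination of $L_1,\dots,L_{g+1}$. There are three cases.

- (a) The combination is nonzero. It dominates the effect of $u'$. Its leading coefficient is positive, because $z$ is a solution. So the condition holds for every such $u'$.
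- (b) $B(v)=\gamma=L_{j+1}$. The condition becomes $B(u')\ge-O(1)$.
- (c) $A(v)=B(v)=0$. The condition becomes $\log(1+|A(u')|)\le B(u')+O(1)$.

In every case $u'=0$ works, for all large $t$. Thus
$$R(t)\ge c(v)-O(1)\quad\text{for all large }t.\tag{6}$$
Since $u'=u$ works on our subset, so does $u'=2u$. Lemma V.4(1) and the optimality of $z$ now give $c(u)=O(1)$. So $R(t)=c(v)+O(1)$ on this subset.

Suppose that $R(t)-c(v)\to\infty$ on another infinite set. Repeating the argument there gives $v'$ such that $c(v')-c(v)$ has positive leading coefficient. Then (6) for $v'$ contradicts the equality on the first subset. Therefore $R(t)=c(v)+O(1)$ for all large $t$.

**The coefficients.** For $2\le i\le g$, the perturbation $u'=L_{g+2}z_i$ works. Indeed, $B(z_i)\in\{0,1\}$ in case (b), and $A(z_i)=B(z_i)=0$ in case (c). Lemma V.4(1) gives $c(z_i)\le0$.

By Lemma V.4(3), $u'=L_{g+2}(\zeta-z_1-\dots-z_g)$ also works. Hence $\sum_ic(z_i)\ge0$. Finally, $R(t)\le\log(t+1)$ gives $c(z_1)\le1$. So $p_1=1-c(z_1)$ and $p_i=-c(z_i)$ for $i\ge2$ have the stated properties.

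To compute them, list the finitely many candidates $v=T(L_1,\beta')$ over all systems. Keep those for which $\lambda(v)=L_1$ and every $B(v)-\gamma$ is zero or has positive leading coefficient. All of these are solutions. Choose one with the lexicographically largest coefficients of $c(v)$. ∎

## VI. CONSTRUCTIONS OF FINITE TYPE

### A. Lexicographic counters

Fix $d,N\ge1$. A *block* has register cells $u_1,\dots,u_d$, data cells $v_1,\dots,v_N$, and a one-hot field naming a mode $j\in\{0,\dots,d\}$. Write $u_i^-$ for the registers of the preceding block. In mode 0, all registers and data cells are 0. In mode $j\ge1$, we require
$$u_i=u_i^-\ (i<j),\qquad u_j^-\le v_1\le\dots\le v_N=u_j,\qquad u_i=0\ (i>j).$$
These rules hold in every write exactly when they hold for the entries of $\tau$.

**Lemma VI.1.** *The logarithm of the number of histories grows by $N(L_1-L_{d+1})+O(1)$ per block.*

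*Proof.* Give each block the weight $x^N$. For $j\ge1$, let $Z_j(x)$ count histories that use only modes at least $j$ and start from $u_j=\dots=u_d=0$. Put $Z_{d+1}=1$.

Split a history at its $m$ blocks of mode $j$. Their data entries form a nondecreasing sequence, so
$$Z_j=\sum_{m\ge0}\binom{mN+t}{t}x^{mN}Z_{j+1}^{m+1}.$$
For $g_j=xZ_j^{1/N}$, this reads $g_j=f(g_{j+1})$, where
$$f(g)=g\Big(\sum_{m\ge0}\binom{mN+t}{t}g^{mN}\Big)^{1/N}$$
is an increasing bijection from $[0,1)$ to $[0,\infty)$.

All histories starting from zero registers are counted by $Z_1/(1-x^NZ_1)$. The radius of convergence $x_0$ is therefore the point that the $d$th iterate of $f$ maps to 1. Every register state is reachable from zero, so the required growth is $N\log(1/x_0)$.

For $g=y/t$, the sum defining $f$ lies between $\sum_my^{mN}/(mN)!$ and $(1-y/t)^{-t-1}$. The first bound is asymptotic to $e^y/N$. Hence, for a constant $y_0$,
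$$e^{y/N}\le t\,f(y/t)\le e^{5y}\qquad(y_0\le y\le t/2).$$
Inverting $d$ times gives $tx_0\asymp L_d$. ∎

*Proof of Theorem II.3.* Choose a large square $P$ for which all $p_iP$ are integers. For each $i\ge2$ with $p_i>0$, a frame holds one block of a separate counter with $d=i-1$ and $N=p_iP$. It also holds $(1-\sum_ip_i)P$ free cells.

The $p_1P$ cells that are neither data nor free hold the $O(1)$ register and mode cells, the $2\sqrt P$ synchronization cells, and zeros. They suffice because $p_1>0$.

Allow exactly the windows of length $2P$ that occur in valid sequences of frames. By Lemma III.2, overlapping windows have consistent frame boundaries, and so do all writes of a history. Apart from its ends, a history is thus a history of valid frames. Lemmas III.1 and VI.1 give
$$R(t)=\Big(1-\sum_{i\ge1}p_i\Big)L_1+\sum_{i\ge2}p_i(L_1-L_i)+O(1),$$
which is (1). ∎

### B. The ICI constraint

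*Proof of Proposition II.4.* Some write contains 101 exactly when $\tau_{i-1}>\tau_i<\tau_{i+1}$ for some $i$. To count words without this pattern, record the last entry $a$ and whether it was reached by a strict descent. Write $D_a$ and $U_a$ for the eigenvector entries with and without such a descent. The equations for the eigenvalue $1/x$ are
$$U_a=x\Big(\sum_{b\ge a}U_b+\sum_{b<a}D_b\Big),\qquad D_a=x\Big(U_a+\sum_{b<a}D_b\Big).$$

Put $x=2\sinh\theta$, $U_a=\cosh((2t-2a+1)\theta)$, $E_a=\sinh((2t-2a)\theta)$ and $D_a=U_a-E_a>0$. Telescoping gives
$$x\sum_{b>a}U_b=E_a,\qquad x\sum_{b<a}E_b=U_0-U_a,\qquad x\sum_bU_b=\sinh((2t+2)\theta).$$
All the equations therefore hold if $\sinh((2t+2)\theta)=\cosh((2t+1)\theta)$. This is equivalent to $e^{(4t+3)\theta}=\coth(\theta/2)$, which has exactly one positive root.

The eigenvector is positive, so $1/x$ is the spectral radius. Finally, $(4t+3)\theta=\ln(2/\theta)+o(1)$ gives $\theta\sim(\ln t)/(4t)$. ∎

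## VII. CONCLUSION

For constraints of finite type, the coefficient of $\log t$ in the maximum sum-rate is rational, and the remaining unbounded loss is a finite sum of iterated logarithms. For constraints presented by graphs, the coefficient can be any polynomial-time computable number in $[0,1]$.

We have not determined which vectors with $p_1=0$ occur in (1). Nor do we know whether $R(t)/\log t$ converges for every constraint presented by a graph.
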